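# The Price of Deadlock in Safe Two-Agent Scheduling with Inertial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** An inertially constrained agent can use a shared resource safely whatever a second agent does, but two agents that both behave this way may wait for each other forever. This article determines how far that deadlock can be removed without a central node or communication. Two identical agents run one randomized policy from a common state with stopping margin $g$. The policy must be safe against every opponent and every pattern of observation failures. In self-play, outages are random and affect both agents together. With exact observations, deadlock can be eliminated once $g$ exceeds an explicit critical margin $r$. With any positive position resolution $\epsilon$ and velocity resolution $\eta$, every safe policy deadlocks with positive probability under a fixed quantizer. When $\eta$ is below the speed limit and $\eta^2\le2a\epsilon$, where $a$ is the maximum acceleration, we find the optimal orders under worst-case sensing. If $r+(k-1)w<g<r+kw$ for an integer $k\ge1$, then the least probability of missing a deadline $H$ is $\Theta(H^{-k})$, and the least expected clearing time, capped at $H$, is $\Theta(H^{1/2^k})$. The step $w$ is explicit. Both $r$ and $w$ can jump as soon as the outage rate is positive.

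## I. Introduction

Vehicles at an unsignalized intersection cannot change speed instantly, cannot back up, and cannot count on each other's cooperation. Safety control for two such vehicles was studied by Hafner and Del Vecchio [2]. Yang and Shen [1] added a scheduling objective and proposed a minimax policy, which they proved safe against any admissible motion of the other agent. They also pointed out that two copies of the policy can deadlock, and called for an extra mechanism such as a central node [1, Remark 1].

Existing remedies fall into two groups. The first exchanges messages, as in the distributed ordering protocol of [3]. The second breaks ties through motion, using random accelerations [4], speed perturbations [5], or decision dynamics [6], [7]. A recent analysis [8] shows that symmetric precedence suffices unless a symmetry exchanges the two agents at a conflict point, which is the case considered here.

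Distributed computing supplies several ideas that we use. Identical deterministic processes cannot break symmetry [9], while randomized ones can [10]. Two-party contention resolution is optimized in [12], and a square-root tradeoff between waiting and collision cost appears in [13]. Time is traded against a budget of channel accesses in [14], and doubly exponential schedules for a fixed number of rounds appear in [15]. Lamport's obstruction to bounded-time decisions [11] is related, but it rests on continuity, which we do not assume.

However, these works do not say what a policy that is safe against an arbitrary opponent can achieve against itself. In this setting there is no given channel or budget. Every visible motion uses up road, and an agent that has advanced too far blocks the other permanently. To our knowledge, no lower bound over all safe policies was known. Our contributions are as follows.

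- We identify the critical stopping margin for identical agents. With exact observations, randomization removes deadlock above it, and agents that start at rest below it cannot be sure to avoid deadlock.
- We prove that, at any positive resolution, no safe policy shared by both agents is free of deadlock, even if the initial states are random.
- Under Assumption 1, we prove lower bounds on the clearing time, and we match them by an explicit policy except at a discrete set of margins.

Section II formulates the problem and Section III gives preparations. Sections IV and V present the lower bound and the policy. Sections VI–VIII contain discussions, numerical values and the conclusion.

*Notations:* $\langle p,v\rangle$ is an ordered pair. Constants may depend on all system parameters, including the outage rate, but not on the horizon $H$. Constants in lower bounds do not depend on the policy.

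## II. Modelling and Problem Formulation

### A. System Model

We use the kinematic model of [1] with equal parameters. Agent $s_i$, $i\in\{0,1\}$, has state $\mathbf x_i=\langle p_i,v_i\rangle$, where $v_i=\dot p_i$ is Lipschitz and

$$0\le v_i\le v_{\rm M},\qquad -b\le\dot v_i\le a. \tag{1}$$

It occupies the resource when $p_i\in(0,L)$. The Acc and Dec trajectories use the largest and smallest acceleration allowed by (1). The *stopping margin* and the *run-up* of a state are

$$G(\mathbf x)\triangleq-p-\frac{v^2}{2b},\qquad R(\mathbf x)\triangleq-p+\frac{v^2}{2a}.$$

Both are non-increasing along every trajectory. An agent can still avoid entering if and only if $G\ge0$.

At each decision time $t_n=n\delta$, an agent receives either nothing or a box

$$[P,P+\epsilon]\times[U,U+\eta]$$

that contains the current state of the other agent. A *policy* measurably maps the agent's initial state, a private random seed and the observations up to $t_n$ to a trajectory on $[t_n,t_{n+1}]$.

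**Definition 1 (Safe Policy).** A policy is safe if the two agents never occupy the resource together, for every seed, every own initial state with $G\ge0$, every trajectory of the other agent satisfying (1), and every sequence of boxes and failures consistent with that trajectory.

As in [1], the agent cannot rely on any future observation. We omit the technical assumption of [1] that the other agent leaves by a known time, since it is false in a deadlock.

### B. Formulation of the Self-Play Problem

In *self-play*, both agents run the same safe policy with independent seeds. Each decision time is an *outage* with probability $f\in[0,1)$, independently of everything else. In an outage neither agent receives a box, and otherwise both do. The rule that chooses the boxes is called the *sensor*.

Let $T_{\rm in}$ be the first time at which some agent enters the resource. Let the *clearing time* $T\ge T_{\rm in}$ be the time at which both have reached $L$. A *deadlock* is the event $T_{\rm in}=\infty$.

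**Problem:** Over all safe policies, and under the worst sensor, minimize the deadlock probability, the probability $\mathbb P(T>H)$, and the capped mean $\mathbb E\min\{T,H\}$.

The cap models an outside intervention at time $H$. The scheduling cost of [1, Definition 1] lies between $v_{\rm M}T_{\rm in}$ and $v_{\rm M}T+v_{\rm M}^2/(2a)$. Our orders for the capped mean therefore also hold for that cost, capped at $v_{\rm M}H$.

### C. Sketch of the Article

We first find how far back one agent must be for the other to pass. We then show that the road above this distance affords a definite number $k$ of attempts to break a tie. No use of velocities, timing or memory gains more.

## III. Theoretical Preparations

### A. Critical Margin

Let

$$D(v,t)\triangleq\int_0^t\min\{v+as,v_{\rm M}\}\,ds,\qquad \kappa\triangleq\frac1{2a}+\frac1{2b}.$$

The earliest exit time $e(\mathbf x)$ from a state with $p\le0$ is defined by $p+D(v,e(\mathbf x))=L$. It is continuous and non-increasing in $p$ and $v$. For $y\ge0$, put

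$$\tau(y)\triangleq\min\{e(\mathbf x)\mid G(\mathbf x)\ge0,\ R(\mathbf x)\le y\}. \tag{2}$$

Moving a state forward reduces both $e$ and $R$. Hence the minimum is attained on $G=0$, where $R=\kappa v^2$, and $\tau$ is continuous and non-increasing.

**Definition 2 (Critical Margin and Step).** Let $\eta<v_{\rm M}$. The critical margin is

$$r=\epsilon+D(\eta,\tau^*), \tag{3}$$

where $\tau^*$ and the step $w$ are defined as follows.

- If $f=0$, then $\tau^*=\tau(r)$ and $w=\min\{\epsilon,\kappa\eta^2\}$. Equation (3) has a unique solution because $\tau$ is continuous and non-increasing.
- If $f>0$, then $\tau^*=\tau(0)$ and $w=\epsilon$.

We write $\mathbf x^*$ for a state attaining $\tau^*$ in (2). For $f>0$ it is $\langle0,0\rangle$.

**Proposition 1.** *Let $\epsilon=\eta=0$ and $\beta=b/(a+b)$. If $f>0$, then $r=L$. If $f=0$ and $v_{\rm M}^2\ge4aL$, then*

$$r=\begin{cases}L/(\beta+2\sqrt\beta),& b/a\ge(\sqrt5-1)/2;\\ (1-\beta)L,&\text{otherwise.}\end{cases}$$

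*Proof:* We have $D(0,\tau(0))=L$. This gives the first claim, and shows that $r\le L$ when $f=0$. From a state with $G=0$ and $R=z\le L$, the speed limit does not bind before the exit, so

$$e=\sqrt{2/a}\,\big(\sqrt{z+L}-\sqrt{\beta z}\big). \tag{4}$$

This expression decreases up to $z=bL/a$ and increases afterwards. Thus (3) reads $\sqrt r=\sqrt{z+L}-\sqrt{\beta z}$ with $z=\min\{r,bL/a\}$. The cases $z=r$ and $z=bL/a$ give the two formulas. The first case occurs exactly when $1-\beta\le b/a$. ∎

### B. Commitment

An agent *commits* when its margin becomes negative. If neither agent ever commits, there is a deadlock. The next proposition shows that a form of the robust safety condition of [1] is necessary for every safe policy.

**Proposition 2.** *Let $s_0$ run a safe policy. Suppose that both margins are nonnegative at $t_n$ and that the margin of $s_0$ is negative at $t_{n+1}$. Let $t_\nu\le t_n$ be the last time at which $s_0$ received a box, with $\nu=0$ if there was none. Then every trajectory $\langle\tilde p,\tilde v\rangle$ that satisfies (1) and is consistent with the boxes received up to $t_\nu$ obeys*

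$$\tilde p(t_\nu)+D\big(\tilde v(t_\nu),e(\mathbf x_0(t_\nu))\big)\le0. \tag{5}$$

*Proof:* Keep the seed, and let all observations after $t_\nu$ fail. The trajectory of $s_0$ is then fixed. It is unchanged up to $t_{n+1}$, so it enters the resource, and it cannot reach $L$ before $t_\nu+e(\mathbf x_0(t_\nu))$.

Suppose (5) fails. Continue $\tilde p$ by Acc from $t_\nu$. This continuation is positive at some time $t^*$ at which $s_0$ occupies the resource: take $t^*$ just before $s_0$ reaches $L$, or take it large if $s_0$ never does. On the other hand, the true trajectory of $s_1$, continued by Dec from $t_\nu$, is never positive.

Some convex combination of these two trajectories lies in $(0,L)$ at $t^*$. It satisfies (1), and it is consistent with the observations because boxes are convex. This contradicts safety. ∎

**Proposition 3.** *If two agents with safe policies and nonnegative initial margins receive identical observations up to $t_n$, then both margins are nonnegative at $t_{n+1}$.*

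*Proof:* Otherwise, apply Proposition 2 in the first period with a commitment, to an agent that commits. Its own trajectory is consistent with its boxes and makes the left side of (5) equal to $L>0$. ∎

In particular, two copies of a deterministic safe policy deadlock from any common state when they use the same memoryless sensor. This is the phenomenon noted in [1, Remark 1].

## IV. Limits of Safe Policies

**Assumption 1.** $0<\eta<v_{\rm M}$ and $\eta^2\le2a\epsilon$.

The second condition says that an agent can accelerate from rest to speed $\eta$ within a distance $\epsilon$.

Fix $0\le g\le X$, and let

$$k\triangleq\min\{j\in\mathbb Z_{\ge0}\mid g<r+jw\}.$$

Throughout this section, the two initial states are drawn independently from one distribution on $\{p\ge-X,\ 0\le G\le g\}$. A point mass is allowed.

**Proposition 4.** *Under Assumption 1, there exist a memoryless quantizer, a constant $c_0>0$ and an integer $m$ with the following property. For every safe policy and all positive integers $\theta_1,\dots,\theta_k$, with $\theta_{k+1}\triangleq\infty$, some $j\in\{1,\dots,k+1\}$ satisfies*

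$$\mathbb P\big(T_{\rm in}\ge(\theta_j-m)\delta\big)\ge c_0\prod_{i<j}\theta_i^{-1}. \tag{6}$$

*Proof:* See Appendix B. ∎

**Theorem 1.** *Under Assumption 1, there exist a memoryless quantizer and constants $c,H_0>0$ such that every safe policy satisfies, for all $H\ge H_0$:*

1. $\mathbb P(T_{\rm in}=\infty)>0$;
2. $\mathbb P(T_{\rm in}>H)\ge cH^{-k}$;
3. $\mathbb E\min\{T_{\rm in},H\}\ge cH^{1/2^k}$.

*Part 1 holds for all $\epsilon,\eta>0$, without Assumption 1.*

*Proof:* For part 1, suppose that $T_{\rm in}$ is almost surely finite. Choose $\theta_1,\dots,\theta_k$ one after another, each so large that (6) fails for its index. Then (6) fails for $j=k+1$ as well, which is a contradiction.

For general $\epsilon,\eta>0$, take $\eta_0\le\eta$ satisfying Assumption 1. Enlarging boxes of height $\eta_0$ to height $\eta$ turns the given policy into a safe policy for resolution $\eta_0$, to which part 1 applies.

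For part 2, take $\theta_1=\dots=\theta_k=\lceil H/\delta\rceil+m+1$.

For part 3, let $\lambda=\lfloor(H/\delta)^{1/2^k}\rfloor$, which is at least $2m$ for large $H$. Take $\theta_j=\lambda^{2^{j-1}}$ for $j\le k$. For every $j\le k+1$, the event in (6) implies $\min\{T_{\rm in},H\}\ge\delta\lambda^{2^{j-1}}/2$, and the right side of (6) equals $c_0\lambda^{1-2^{j-1}}$. The mean is therefore at least $c_0\delta\lambda/2$. ∎

## V. Randomized Control Policy

### A. Policy Statement

Suppose Assumption 1 holds, $k\ge1$ and $g>r+(k-1)w$. Choose $\bar w>w$ so close to $w$ that the numbers $\bar y_j\triangleq g-j\bar w$ satisfy $\bar y_{k-1}>r$. If $w<\epsilon$, also require $\bar\eta\triangleq\sqrt{\bar w/\kappa}\le v_{\rm M}$, and note that $\bar\eta>\eta$.

In round $j$, an agent either rests at $-\bar y_{j-1}$ or *signals* by moving to a state $\mathbf z_j$. We set $\mathbf z_k=\mathbf x^*$, and for $j<k$,

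$$\mathbf z_j=\begin{cases}\langle-\bar y_j,0\rangle,&w=\epsilon;\\ \langle-\bar y_j-\bar\eta^2/(2b),\ \bar\eta\rangle,&w<\epsilon.\end{cases}$$

In the second case, $\mathbf z_j$ is reached by full acceleration, and full braking from it ends at $-\bar y_j$. The state $\mathbf x^*$ is reached from rest at any $p\le-r$ by first moving to rest at $-R(\mathbf x^*)$ and then accelerating fully.

A *slot* starts with a maneuver of fixed duration $S$. Here $S$ is a multiple of $\delta$, large enough for any of these moves, preceded by braking, to finish exactly at time $S$. The slot ends at the first box received from that moment on. For $f>0$ all signalling states are rest states, so the agent can wait in them. Since outages are common, the two agents agree on the slots.

An agent at $\mathbf x^*$ uses the test

$$P+\epsilon+D(\min\{U+\eta,v_{\rm M}\},\tau^*)\le0. \tag{7}$$

**Algorithm 1** (parameters $n_1,\dots,n_k$).

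1. Come to rest at $-g$ and wait until a fixed decision time $T_0$.
2. In round $j=1,\dots,k$, draw $Z$ uniformly from $\{1,\dots,n_j\}$ and plan to signal in slot $Z$. The round ends with the first slot in which someone signals.
   - If only this agent signalled, go to Step 3.
   - If only the other agent signalled, go to Step 4.
   - If both signalled, brake and start the next round, or abort if $j=k$.
3. *Lead.* Move to $\mathbf x^*$ and apply (7) to the first box received there. After round $k$, this is the box that ended the slot. Follow Acc if (7) holds, and abort otherwise.
4. *Follow.* Remain at rest until a box has $P\ge L$, and then follow Acc.

The agent also aborts if its initial margin is below $g$ or its initial position is below $-X$, if a needed box is missing while it is in motion, or if the box ending a slot contains neither expected state. Aborting means following Dec, or handing over to any other safe policy.

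### B. Safety and Performance Guarantees

**Theorem 2.** *Let Assumption 1 hold, and let $r+(k-1)w<g<r+kw$ with $k\ge1$. Algorithm 1 is safe. For each large $H$, its parameters can be chosen to give either one of*

$$\mathbb P(T>H)=O(H^{-k}),\qquad \mathbb E\min\{T,H\}=O(H^{1/2^k}),$$

*uniformly over all sensors and all pairs of initial states with $p\ge-X$ and $G\ge g$.*

*Proof:* See Appendix C. ∎

For a common initial state with margin $g$, Theorems 1 and 2 match. Thus both exponents are optimal. For $g<r$ we have $k=0$, and Theorem 1 shows that the capped mean of every safe policy is of order $H$.

Exact observations behave differently.

**Theorem 3.** *Let $\epsilon=\eta=0$.*

1. *If $g>r$, there is a safe policy with $\mathbb ET<\infty$ for all pairs of initial states with $p\ge-X$ and $G\ge g$.*
2. *If both agents start at rest with margins in $[0,r)$, then any two safe policies, equal or not, deadlock with positive probability. The probability is one if $f=0$.*

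*Proof:* See Appendix D. ∎

## VI. Discussions

### A. Intuitions

Without outages, the shortest visible signal is either a displacement just above $\epsilon$ or a velocity pulse just above $\eta$. Inertia makes the pulse consume a distance $\kappa\eta^2$. An agent therefore has only $k$ signals, and its only unbounded freedom is when to send them. Each additional step of margin takes one square root of the capped mean.

With outages, only boundedly many decision times can find an agent moving above a given speed before it commits. All of them are missed with constant probability. Velocity pulses and rolling starts then stop affecting the exponents, which explains the change in both $w$ and $r$.

### B. Generalizations

*Identifiers.* Giving each vehicle its own policy does not remove the limit.

**Corollary 1.** *In the setting of Theorem 2, let $f=0$ and fix a common initial state with margin $g$. Among fleets of $N$ deterministic safe policies, the least worst-case clearing time over sensors and pairs of distinct members is $\Theta(N^{1/k})$.*

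*Proof:* Drawing a member uniformly defines a safe policy. If all distinct pairs clear by time $H\ge H_0$, this policy has $\mathbb P(T>H)\le1/N$. Theorem 1 then gives $H\ge(cN)^{1/k}$. Conversely, replace the draws in Algorithm 1 by the $k$ digits of an identifier in base $\lceil N^{1/k}\rceil$. Distinct members cannot tie in every round, so they clear in time $O(N^{1/k})$ by (12). ∎

*Scope.* We do not determine the exponents for $\eta^2>2a\epsilon$, for the boundary margins $g=r+jw$, or for outages that strike the two agents independently. The lower bound concerns quantized measurements, and does not cover independent noise that can be averaged away.

## VII. Numerical Results

We evaluate (3) and (4) with the parameters used in [1], namely $v_{\rm M}=20$, $a=3$, $b=4$ and $L=5$.

| $\epsilon$ | $\eta$ | Outage rate | $r$ | $w$ | $k$ at $g=7$ |
|---|---|---|---|---|---|
| 0 | 0 | $f=0$ | 2.40 | – | – |
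| 0 | 0 | $f>0$ | 5.00 | – | – |
| 0.5 | 0.5 | $f=0$ | 3.38 | 0.073 | 50 |
| 0.5 | 0.5 | $f>0$ | 6.41 | 0.5 | 2 |

At $g=7$ with finite resolution, the optimal probability of missing the deadline has order $H^{-50}$ without outages. It has order $H^{-2}$ for every fixed positive outage rate. For large margins $k$ is large, and the deadlock probability can be made negligible, although never zero. The practical requirement is that a tie be broken before both margins fall to $r$.

## VIII. Conclusion

This article determined how far the safety guarantee of [1] can be extended to a guarantee of progress for two identical agents without a central node. Exact observations allow deadlock to be eliminated above a critical margin, and finite resolution never does. Under Assumption 1 and away from the boundary margins, the optimal rates are governed by one integer, the number of visible signals that fit in the road above the critical margin.

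## Appendix

### A. A Lemma

Fix $\zeta>0$. Call a decision time *fast* for an agent if its margin is nonnegative and its velocity exceeds $\zeta$ at that time.

**Lemma 1.** *Let $f>0$ and let the initial positions be at least $-X$. There is an integer $M$, independent of the policies, with the following properties. All fast times of one agent are outages with probability at least $f^M$. Given the initial states, the seeds and the past up to any decision time, all later fast times of both agents are outages with probability at least $f^{2M}$.*

*Proof:* In the period after a fast time, the agent advances by at least $\xi=\int_0^\delta\max\{\zeta-bs,0\}\,ds>0$. At fast times its position lies in $[-X,0]$, so it has at most $M=\lfloor X/\xi\rfloor+1$ of them. Whether $t_n$ is fast is decided before the outage variable at $t_n$ is drawn. Each successive fast time is therefore an outage with conditional probability $f$. ∎

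### B. Proof of Proposition 4

**Step 1: Constants and sensor.** Put $y_j=g-jw$ for $0\le j\le k$. Since $w\le\epsilon<r$, we have $0\le y_k<r$.

For $\rho\in(0,1)$ and $\zeta\in(0,\eta]$, set $\epsilon'=\rho^2\epsilon$ and $\eta'=\rho\eta$. Set $\tau'=\tau^*$ if $f=0$, and $\tau'=e(\langle0,\zeta\rangle)$ if $f>0$. By (3) and continuity, we can fix $\rho$ near $1$ and $\zeta$ near $0$ such that

$$y_k<\epsilon'+D(\eta',\tau'). \tag{8}$$

Assumption 1 gives $\eta'^2/(2a)\le\epsilon'$. Choose an integer $m$ with

$$m\delta\ge\max\Big\{\frac{v_{\rm M}}b,\ \frac\eta a,\ \frac{2\epsilon+y_k}{\eta'}\Big\},\qquad y_k+\frac{y_k^2}{2a(m\delta)^2}\le r. \tag{9}$$

Partition the position axis into the *coarse* cells $[-y_{j-1},-y_j)$, $1\le j\le k$, and, everywhere else, half-open *fine* cells of length $\epsilon-\epsilon'$. Partition velocities into $[0,\eta],(\eta,2\eta],\dots$. The quantizer reports the box whose lower corner is the lower corner of the cell containing the state. Only finitely many boxes arise from states with $-X\le p\le0$.

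**Step 2: Mirror runs.** In a *mirror run*, one agent executes the policy and, outside outages, receives the quantization of its own state. This is a self-play with equal seeds and equal initial states. By Proposition 3, the agent never commits.

Call the run *good* if $f=0$, or if all its fast times are outages. It is good with probability at least $\gamma$, where $\gamma=1$ for $f=0$ and $\gamma=f^M$ otherwise.

Let $N_j=\min\{n\mid p(t_n)\ge-y_j\}$, which may be infinite. Even under Dec the agent reaches $-g$ by time $v_{\rm M}/b$, so $N_0\le m$.

The *class* of the run is the smallest $j\in\{1,\dots,k\}$ with $N_j>\theta_j$, or $k+1$ if there is none. Its *transcript* is the sequence of its observations at steps $n\le\theta_j-m$ in class $j\le k$, and at steps $n\le N_k+m$ in class $k+1$.

**Step 3: Counting transcripts.** Fix the outage pattern. We claim that the transcript of a good run of class $j$ is determined by $N_0,\dots,N_{j-1}$ and the observations at steps within $m$ of these numbers.

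Let $n$ be any other step of the transcript. Then there is an index $1\le i\le\min\{j,k\}$, determined by $n$ and these numbers, with

$$N_{i-1}<n-m,\qquad n+m<N_i.$$

For $i=j\le k$, the second inequality follows from $n+m\le\theta_j<N_j$. Thus the agent stays in the $i$th coarse cell throughout $[t_{n-m},t_{n+m}]$, and travels less than $w$.

If $f=0$, a velocity above $\eta$ at $t_n$ would force it to travel at least

$$\frac{\eta^2}{2a}+\frac{\eta^2}{2b}=\kappa\eta^2\ge w$$

in this interval, by (1) and (9). Hence $v(t_n)\le\eta$. If $f>0$, goodness implies that $t_n$ is an outage or $v(t_n)\le\zeta\le\eta$. In either case the observation is determined, which proves the claim.

Now $N_0\le m$, and $N_i\le\theta_i$ for $1\le i<j$. There are at most $(k+1)(2m+1)$ exceptional steps, each with finitely many possible observations. So good runs of class $j$ have at most $K\prod_{i<j}\theta_i$ transcripts, for a constant $K$.

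Choose $j$ such that a mirror run is good and of class $j$ with probability at least $\gamma/(k+1)$. Consider the mirror runs of $s_0$ and $s_1$, with their own seeds and initial states and the common outage pattern. Given that pattern, they are independent and identically distributed. Apply Cauchy–Schwarz over transcripts, and then Jensen's inequality over outage patterns. The two runs are both of class $j$ and have the same transcript with probability at least

$$\frac{\gamma^2}{(k+1)^2K}\prod_{i<j}\theta_i^{-1}. \tag{10}$$

If the two mirror runs have the same observations up to step $n$, induction shows that the actual self-play coincides with them up to $t_{n+1}$. For $j\le k$, the event in (10) therefore implies $T_{\rm in}\ge(\theta_j-m)\delta$, which gives (6).

For $j=k+1$, it implies one of the disjoint events $\mathcal A_N$, $N\ge0$, defined as follows. In self-play, $N$ is the first step at which both positions are at least $-y_k$, and the two agents receive identical observations up to step $N+m$. The event $\mathcal A_N$ does not depend on outages after step $N+m$. It remains to prove

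$$\mathbb P(T_{\rm in}=\infty\mid\mathcal A_N)\ge\gamma^2. \tag{11}$$

**Step 4: The last tie is permanent.** Assume $\mathcal A_N$. If $f>0$, assume also that all fast times of both agents after $t_{N+m}$ are outages. By Lemma 1, this has conditional probability at least $\gamma^2$. We show that no agent commits.

Suppose that $s_0$ commits in the first period $(t_n,t_{n+1}]$ containing a commitment, and take $\nu$ as in Proposition 2. If $\nu\le N+m$, the observations are identical up to $t_n$, contrary to Proposition 3. Hence $\nu>N+m$, and both agents lie in $[-y_k,0]$ throughout $[t_N,t_\nu]$.

First, $e(\mathbf x_0(t_\nu))\ge\tau'$. For $f>0$, this holds because $t_\nu$ is not an outage, so $v_0(t_\nu)\le\zeta$. For $f=0$, the velocity of $s_0$ is at most $y_k/(m\delta)$ at some time in $[t_N,t_{N+m}]$. By (9), its run-up is at most $r$ from then on, and (2) applies.

Next we construct a trajectory violating (5). For $u\in[t_N,t_\nu-\eta'/a]$, let $\tilde p(0)=p_1(0)$ and

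$$\tilde v(t)=\max\big\{v_1(t),\ \min\{\eta',a(t-u)\}\big\}.$$

This trajectory satisfies (1), and $\tilde v(t_\nu)\ge\eta'$. Moreover, $\tilde v$ and $v_1$ always lie in the same velocity cell, since they differ only when both are in $[0,\eta]$.

The lead $\tilde p-p_1$ vanishes up to $u$ and is non-decreasing in time. Its value at $t_\nu$ is continuous in $u$. For $u=t_\nu-\eta'/a$, this value is at most $\eta'^2/(2a)\le\epsilon'$. For $u=t_N$, it is at least

$$\eta'm\delta-\frac{\eta'^2}{2a}-y_k\ge\epsilon',$$

by (9). Choose $u$ so that the lead at $t_\nu$ is exactly $\epsilon'$.

From $t_N$ on, $p_1$ lies in fine cells, so it is within $\epsilon-\epsilon'$ of the lower edge of each reported box. The constructed trajectory is therefore consistent with every box up to $t_\nu$. By (8),

$$\tilde p(t_\nu)+D\big(\tilde v(t_\nu),e(\mathbf x_0(t_\nu))\big)\ge-y_k+\epsilon'+D(\eta',\tau')>0.$$

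This contradicts Proposition 2 and proves (11). Combining (10) and (11) gives (6) with $c_0=\gamma^4/((k+1)^2K)$. ∎

### C. Proof of Theorem 2

*Safety.* The algorithm keeps its margin nonnegative until it follows Acc in Step 3 or 4. In Step 3, condition (7) guarantees that the other agent has $p\le0$ for the time $\tau^*$ needed to exit. In Step 4, the other agent has already left and cannot return. An abort takes place with a nonnegative margin, so it is safe as well.

*Self-play.* The time $T_0$ can be chosen uniformly over the permitted initial states.

Every box containing a rest state with $p\le-r$ has $P\le-r$ and $U\le0$, so it passes (7) by (3). Every box containing $\mathbf x^*$ fails (7), since the left side is then at least $L$. Hence no box contains both $\mathbf z_k$ and the rest state of round $k$. For $j<k$, the state $\mathbf z_j$ differs from the rest state of round $j$ by more than $\epsilon$ in position or more than $\eta$ in velocity. Both agents therefore learn the outcome of every slot, whatever the sensor does.

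Given that it is played, round $j$ ends in a tie with probability $1/n_j$. If it has a leader, both agents have margins above $r$, except that after round $k$ the leader is already at $\mathbf x^*$. The leader reaches $\mathbf x^*$, passes (7) and crosses. Once it is beyond $L+\epsilon$, the next box releases the follower.

Let $J$ be the last round played, and put $\Sigma=n_1+\dots+n_J$. Unless all $k$ rounds are tied,

$$T\le C\Sigma+\delta(W_1+\dots+W_{\Sigma+2}), \tag{12}$$

where $C$ is a constant and $W_i$ counts the outages in the $i$th wait for a box. The $W_i$ are independent geometric variables with mean $f/(1-f)$, and they are independent of the draws.

For the first bound, take all $n_j=n=\lfloor H/C'\rfloor$ with a large constant $C'$. All rounds are tied with probability $n^{-k}$. By a Chernoff bound, the right side of (12) exceeds $H$ with probability $e^{-\Omega(n)}$. Hence $\mathbb P(T>H)=O(H^{-k})$.

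For the second bound, take $\lambda=\lceil H^{1/2^k}\rceil$ and $n_j=\lambda^{2^{j-1}}$. Round $j$ is played with probability $\lambda^{1-2^{j-1}}$, so $\mathbb E\Sigma=k\lambda$. All rounds are tied with probability $\lambda^{1-2^k}$. Therefore

$$\mathbb E\min\{T,H\}\le O(k\lambda)+H\lambda^{1-2^k}=O(\lambda).\qquad∎$$

### D. Proof of Theorem 3

For part 1, each agent draws $Y$ uniformly from $(r,g)$ and comes to rest at $-Y$ by a common decision time. The two positions differ almost surely, and the next observation reveals which is nearer to the resource. The nearer agent executes Step 3 of Algorithm 1 and the other executes Step 4. In case of equality, both abort. As in Appendix C, this policy is safe. Its clearing time is at most a constant plus three geometric waits, so it has finite mean.

For part 2, let $y<r$ be the larger initial margin. Both agents always satisfy $p\ge-y$ and $R\le y$. Suppose that some agent commits, and apply Proposition 2 at the first commitment, using the true trajectory of the other agent.

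If $f=0$, the committing agent has $e\ge\tau(r)$. The left side of (5) is then at least $-y+D(0,\tau(r))=r-y>0$, a contradiction.

If $f>0$, choose $\zeta>0$ with $y<D(0,e(\langle0,\zeta\rangle))$. By Lemma 1, all fast times of both agents are outages with probability at least $f^{2M}$. On this event, the committing agent has velocity at most $\zeta$ at $t_\nu$. The left side of (5) is again positive, so no agent commits. ∎
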